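# On an Elliptic Control Problem with Mixed Control-State Constraints in the Resonant Case

Claude

*Autonomous unpublished manuscript*

**Summary.** A semilinear elliptic control problem with the constraint $y_a\le\lambda u+y\le y_b$ is studied for every $\lambda\ne0$, without the eigenvalue assumption of Meyer and Tröltzsch and without Robinson's constraint qualification. For continuous bounds $y_a<y_b$, every local solution has bounded Lagrange multipliers, with one possible exception: $\lambda u+y$ equals $y_a$ or $y_b$ according to the sign of an eigenfunction, and an explicit quadratic form is nonnegative. If this form is positive definite and the nodal set of the eigenfunction is nondegenerate, the control is an isolated feasible point, and multipliers fail to exist in general. For the same bounds, quadratic growth is characterized by a second-order condition at every non-isolated feasible point that has multipliers.

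**Key words:** Semilinear elliptic equation, mixed constraints, regular multipliers, abnormal extremals, nodal sets, no-gap second-order conditions

**AMS subject classifications.** 49K20, 49K27, 35J61

## 1 Introduction

The subject of this paper is the optimal control problem

$$
(\mathrm P)\quad\left\{\begin{array}{lll}
\text{minimize} & J(y,u):=\dfrac12\displaystyle\int_\Omega (y-y_d)^2\,dx+\dfrac\kappa2\int_\Omega u^2\,dx & \\[2mm]
\text{subject to} & -\Delta y+d(y)=u\ \text{ in }\Omega,\qquad \partial_\nu y+y=0\ \text{ on }\Gamma & (1)\\[1mm]
\text{and} & y_a\le\lambda u+y\le y_b\ \text{ a.e. in }\Omega. & (2)
\end{array}\right.
$$

Here $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is a bounded connected Lipschitz domain with boundary $\Gamma$, and $d\in C^2(\mathbb R)$ is nondecreasing. The data satisfy $y_d\in L^2(\Omega)$, $\kappa>0$, $\lambda\ne0$, and $y_a,y_b\in L^\infty(\Omega)$ with $y_a\le y_b$. The control-to-state map is denoted by $G$. Local solutions and isolated feasible points are understood in the $L^2$-norm of the control.

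Meyer and Tröltzsch [9] proved that a local solution $\bar u$ has multipliers in $L^\infty(\Omega)$, and they gave a second-order sufficient condition. Both results rest on the assumption

(R) $\quad\lambda$ is not an eigenvalue of $-G'(\bar u)$.

It holds for $\lambda>0$. For $\lambda<0$ it is a condition on the unknown solution. Work on other mixed constraints, for instance by Rösch and Tröltzsch [12] and by Nhu et al. [10], also relies on a constraint qualification or on sign conditions that imply one.

The substitution $v=\lambda u+y$ turns (P) into a box-constrained problem for a possibly nonmonotone equation. For such equations, Bonnans and Casas [5] used unique continuation to obtain multipliers. The closest result is due to Vexler [13], who treats Dirichlet conditions and constant bounds and allows a singular linearization. He obtains multipliers and no-gap second-order conditions if the inactive set has positive measure, and he shows by an example that multipliers can fail otherwise. For (P), his assumption implies Robinson's constraint qualification, under which the abstract theory of Zowe and Kurcyusz [15] and of Wachsmuth [14] is available.

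We include the points at which Robinson's condition fails, which we call *abnormal*. Theorem 1 gives bounded multipliers for arbitrary bounds under a strictly weaker condition. The finer results assume

(B) $\quad y_a,y_b\in C(\bar\Omega)$ and $y_a<y_b$ on $\bar\Omega$.

Under (B), an abnormal point determines an eigenfunction $\varphi$ and a quadratic form $Q$ that contains an integral over the nodal set of $\varphi$. Neither depends on $y_d$ or $\kappa$. We prove the following.

- Every local solution has bounded multipliers, unless it is abnormal and $Q\ge0$. This is the main result (Theorem 2), and it needs no assumption on the nodal set.
- If $Q$ is positive definite and the nodal set satisfies a nondegeneracy condition (N), the point is isolated in the feasible set. It is then a local solution for all $y_d$, but has multipliers at most for $y_d$ in a hyperplane (Theorem 3).
- At every non-isolated feasible point with multipliers, quadratic growth is equivalent to a second-order condition on the critical cone (Theorems 4 and 5). No constraint qualification is needed.

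If $Q$ is only semidefinite, it does not decide whether the multiplier rule holds. Section 6 shows that both outcomes occur.

That a definite second variation makes an abnormal extremal rigid is a classical idea for ordinary differential equations, see Agrachev and Sarychev [1] and Arutyunov [3]. Surface integrals like the one in $Q$ were found by Christof and Wachsmuth [7] for bang-bang problems without Tikhonov term. In Theorem 2 the Tikhonov term is essential. A negative direction of $Q$ leaves room of second order in the constraint. We use this room to flatten the jump of the control, which lowers the objective at first order.

## 2 Standard results

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the norms of $L^1(\Omega)$, $L^\infty(\Omega)$. Let $A$ be the self-adjoint realization of $-\Delta$ with the boundary condition in (1). Its domain $D$ carries the graph norm.

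Throughout, $\bar u$ is a feasible control, $\bar y=G(\bar u)$ and $\bar v=\lambda\bar u+\bar y$. We put $V_{ad}=\{v\in L^2(\Omega): y_a\le v\le y_b\}$ and

$$L=I+\lambda\,(A+d'(\bar y)),\qquad r(z)=d(\bar y+z)-d(\bar y)-d'(\bar y)z .$$

For a pair $(y,u)$, set $z=y-\bar y$ and $h=\lambda u+y-\bar v$. Then (1) is equivalent to

$$Lz+\lambda r(z)=h,\qquad\text{where } u-\bar u=(h-z)/\lambda, \tag{3}$$

and (2) means $\bar v+h\in V_{ad}$. For a sequence $u_k$, the symbols $z_k$, $h_k$ are used in the same way.

The operator $L$ is self-adjoint with compact resolvent. Its kernel $E$ is finite-dimensional, and (R) says that $E=\{0\}$. Let $P$ be the orthogonal projection onto $E$, and let $S=(L+P)^{-1}:L^2(\Omega)\to D$. We use three known facts.

**(S1)** $D$ embeds into $C^{0,\alpha}(\bar\Omega)$ for some $\alpha>0$ [11, Theorem 3.14], hence compactly into $C(\bar\Omega)$. The map $G:L^2(\Omega)\to D$ is Lipschitz on bounded sets. This follows from the $L^\infty$-bound for (1), see [9, Section 2], and the monotonicity of $d$.

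**(S2)** A solution of $-\Delta\psi+V\psi=0$ in $\Omega$ with $V\in L^\infty(\Omega)$ that vanishes on a set of positive measure vanishes identically, see [8] and [13, Lemma 5.2]. This applies to all $\psi\in E$. By Schauder theory, $E\subset C^2(\Omega)$.

**(S3)** If $\varphi\in E\setminus\{0\}$ does not change sign, it is a principal eigenfunction of $A+d'(\bar y)$. Then $E=\mathbb R\varphi$ and $|\varphi|>0$ on $\bar\Omega$ [2, Proposition 2.4 and Theorem 4.5].

For $\|z\|_\infty\le1$, Taylor's formula gives $\|r(z)\|\le c\|z\|_\infty\|z\|$. It also shows that, for positive numbers $t_k$,

$$\|z_k\|_\infty\to0,\quad z_k/t_k\to z\ \text{ in }L^2(\Omega)\quad\Longrightarrow\quad r(z_k)/t_k^2\to\tfrac12d''(\bar y)z^2\ \text{ in }L^1(\Omega). \tag{4}$$

For $z\in L^2(\Omega)$ and a finite signed measure $m$ on $\bar\Omega$, we write $Lz=m$ if $(z,L\psi)=\int\psi\,dm$ for all $\psi\in D$.

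**Lemma 1.** *(a) The formula $(Sm,f)=\int Sf\,dm$ extends $S$ to measures, and $m_k\rightharpoonup^*m$ implies $Sm_k\to Sm$ in $L^2(\Omega)$. We have $Lz=m$ if and only if $m$ annihilates $E$ and $z-Sm\in E$.*

*(b) For small $f\in L^2(\Omega)$, the equation $(L+P)z+\lambda r(z)=f$ has a solution $Z(f)\in D$ that depends continuously on $f$ and satisfies*

$$\|Z(f)\|_D\le c\|f\|,\qquad\|Z(f)-Sf\|\le c\|f\|\,\|Sf\|. \tag{5}$$

*If $e\in E$ and $z=Z(h+e)$ satisfies*

$$P(h-\lambda r(z))=0, \tag{6}$$

*then $Lz+\lambda r(z)=h$.*

*Proof:* (a) The extension is the adjoint of the compact operator $S:L^2(\Omega)\to C(\bar\Omega)$, which gives the convergence. The last claim follows from $SL\psi=\psi-P\psi$ and $(LD)^\perp=E$.

(b) The implicit function theorem gives $Z$ and the first estimate. The second follows from $Z(f)-Sf=-\lambda Sr(Z(f))$ and the bound on $r$. Finally, applying $P$ to the equation and using (6) gives $Pz=e$. □

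## 3 First-order conditions – regular multipliers

The optimality system of [9] is

$$\begin{gathered}(A+d'(\bar y))p=\bar y-y_d+\mu_b-\mu_a,\qquad\kappa\bar u+p+\lambda(\mu_b-\mu_a)=0,\\ \mu_a,\mu_b\ge0,\qquad(\mu_a,\bar v-y_a)=(\mu_b,y_b-\bar v)=0.\end{gathered} \tag{7}$$

To shorten it, we use the radial, tangent and normal cones

$$\begin{aligned}
\mathcal R&=\{s(v-\bar v): s\ge0,\ v\in V_{ad}\},\\
\mathcal T&=\{h\in L^2(\Omega): h\ge0\text{ where }\bar v=y_a,\ \ h\le0\text{ where }\bar v=y_b\},\\
\mathcal N&=\{\mu\in L^2(\Omega): \mu\ge0\text{ where }\bar v>y_a,\ \ \mu\le0\text{ where }\bar v<y_b\}.
\end{aligned}$$

The cone $\mathcal N$ is polar to $\mathcal R$, and $\mu h\le0$ a.e. for $\mu\in\mathcal N$, $h\in\mathcal T$. Set

$$g=\lambda(\bar y-y_d)-\kappa\bar u,\qquad\mu_p=-(\kappa\bar u+p)/\lambda,\qquad\Lambda=\{p\in D: Lp=g,\ \mu_p\in\mathcal N\}.$$

Eliminating $\mu_b-\mu_a$ shows that (7) has a solution in $D\times L^2(\Omega)^2$ if and only if $\Lambda\ne\emptyset$. For $p\in\Lambda$, one can take $\mu_b=(\mu_p)_+$ and $\mu_a=(\mu_p)_-$. These functions are bounded, because $p$ is continuous and $\bar u\in L^\infty(\Omega)$ by (2). Thus $\Lambda\neq\emptyset$ means that multipliers exist in $L^\infty(\Omega)$.

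Let $\Delta J=J(G(u),u)-J(\bar y,\bar u)$. Expanding the squares gives

$$\Delta J=\tfrac1\lambda(g,z)+\tfrac\kappa\lambda(\bar u,h)+\tfrac12\|z\|^2+\tfrac\kappa2\|u-\bar u\|^2. \tag{8}$$

If $Lp=g$, then $(g,z)=(p,h-\lambda r(z))$ by (3), and hence

$$\Delta J=-(\mu_p,h)-(p,r(z))+\tfrac12\|z\|^2+\tfrac\kappa2\|u-\bar u\|^2. \tag{9}$$

A state direction $z\in D$ belongs to the control direction $w_z=(A+d'(\bar y))z=(Lz-z)/\lambda$. The first derivative of $J$ and the second derivative of the Lagrange function in this direction are

$$J'z=(\bar y-y_d,z)+\kappa(\bar u,w_z),\qquad B_p(z)=\|z\|^2+\kappa\|w_z\|^2-\int_\Omega p\,d''(\bar y)z^2\,dx .$$

Note that $J'z=(g,z)/\lambda$ for $z\in E$, and that $J'z=-(\mu_p,Lz)$ for all $z\in D$ if $Lp=g$.

**Definition 1.** *Let $\mathcal A=E\cap\mathcal N$. The control $\bar u$ is called normal if $\mathcal A=\{0\}$, and abnormal otherwise.*

The cone $\mathcal A$ is the polar of $P\mathcal R$ in $E$. So normality means $P\mathcal R=E$, which is Robinson's condition $LD-\mathcal R=L^2(\Omega)$. It follows from (R). By (S2), it also holds if the inactive set has positive measure.

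We shall work with directions $z$ for which

$$\lambda\int_\Omega d''(\bar y)\,\varphi\,z^2\,dx<0\qquad\text{for all }\varphi\in\mathcal A\setminus\{0\}. \tag{10}$$

At a normal point, every $z$ has this property. For $\delta\ge0$, consider the condition

$(\mathrm G_\delta)\quad\Delta J\ge\frac\delta2\|u-\bar u\|^2$ for all feasible $u$ in an $L^2$-neighborhood of $\bar u$.

For $\delta=0$ this is local optimality.

**Lemma 2.** *Assume $(\mathrm G_\delta)$. Let $z\in D$ satisfy (10) and $Lz\in\mathcal R$. Then $J'z\ge0$. If $J'z=0$ and $g\perp E$, there is $p\in\Lambda$ with $B_p(z)\ge\delta\|w_z\|^2$.*

*Proof:* *(i) Feasible arcs.* Put $q=\frac\lambda2P(d''(\bar y)z^2)$. By (10) and separation in $E$, $q$ is an interior point of $P\mathcal R$. Hence there are a simplex $T\subset E$ with $0$ in its interior and an affine map $\chi:T\to\mathcal R$ with $P\chi(e)=q+e$. (If $E=\{0\}$, take $T=\{0\}$.)

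Fix $k\in\mathcal R$ with $Pk=q$, and fix $\vartheta\in(0,1)$. For $e\in T$ and small $t>0$, define

$$k_e=(1-\vartheta)k+\vartheta\chi(e),\qquad h_{t,e}=tLz+t^2k_e,\qquad z_{t,e}=Z(h_{t,e}+tPz).$$

The $k_e$ lie in the convex hull of finitely many elements of $\mathcal R$. Therefore $\bar v+h_{t,e}\in V_{ad}$ for all $e\in T$ if $t$ is small. By (5) and (4), as $t\downarrow0$,

$$z_{t,e}/t\to z,\qquad F_t(e):=t^{-2}P(h_{t,e}-\lambda r(z_{t,e}))\to\vartheta e,$$

uniformly in $e$. Brouwer's theorem, applied to $e\mapsto e-F_t(e)/\vartheta$, gives zeros $e_t\to0$ of $F_t$. By Lemma 1(b), they define feasible controls $u_t$ with $(u_t-\bar u)/t\to w_z$. This proves $J'z\ge0$.

*(ii) A primal inequality.* Let $J'z=0$ and $g\perp E$. Choose $p_0$ with $Lp_0=g$, and put $\mu_0=\mu_{p_0}$. Then $(\mu_0,Lz)=0$. We insert $u_t$ into (9), divide by $t^2$, and let first $t$ and then $\vartheta$ tend to zero. This yields

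$$(\mu_0,k)\le b:=\tfrac12\big(B_{p_0}(z)-\delta\|w_z\|^2\big)\qquad\text{for all }k\in\mathcal R\text{ with }Pk=q. \tag{11}$$

*(iii) Separation.* By (11), $(q,b)$ is not an interior point of the convex cone

$$\{(Pk,(\mu_0,k)-s): k\in\mathcal R,\ s\ge0\}\subset E\times\mathbb R.$$

A separating functional $(e,\tau)\ne0$ satisfies

$$\tau\ge0,\qquad e+\tau\mu_0\in\mathcal N,\qquad(e,q)+\tau b\ge0 .$$

If $\tau=0$, then $e\in\mathcal A\setminus\{0\}$ and $(e,q)\ge0$, contrary to (10). So we may take $\tau=1$. Then $p=p_0-\lambda e$ has $\mu_p=\mu_0+e$ and belongs to $\Lambda$. Moreover, $B_p(z)=B_{p_0}(z)+2(e,q)\ge\delta\|w_z\|^2$. □

**Theorem 1.** *Let $\bar u$ be a local solution, and assume that some $z\in E$ satisfies (10). This holds in particular if $\bar u$ is normal. Then (7) has a solution with $p\in H^1(\Omega)\cap C(\bar\Omega)$ and $\mu_a,\mu_b\in L^\infty(\Omega)$.*

*Proof:* The set of all $z\in E$ satisfying (10) is nonempty, open in $E$, and invariant under $z\mapsto-z$. By Lemma 2, $J'$ vanishes on this set, hence on $E$. Thus $g\perp E$, and the second part of Lemma 2 gives $\Lambda\ne\emptyset$. □

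## 4 First-order conditions – the abnormal case

In this section, (B) holds and $\bar u$ is abnormal. We fix $\varphi\in\mathcal A$ with $\|\varphi\|=1$ and put $\beta=y_b-y_a$. Since $\varphi\neq0$ a.e. by (S2),

$$\bar v=y_a+\beta\,1_{\{\varphi>0\}}\quad\text{a.e. in }\Omega. \tag{12}$$

Testing (3) with $\varphi$ shows that every feasible control satisfies

$$\int_\Omega|\varphi|\,|h|\,dx=-\lambda\,(\varphi,r(z)). \tag{13}$$

Define

$$\Omega_0=\{x\in\Omega:\nabla\varphi(x)\ne0\},\qquad\Sigma=\{x\in\Omega_0:\varphi(x)=0\},\qquad\sigma=\frac{\beta}{|\nabla\varphi|}\,\mathcal H^{N-1}|_\Sigma .$$

The set $\Sigma$ is a $C^1$-hypersurface, possibly empty, and $\sigma$ is a Radon measure on $\Omega_0$.

**Lemma 3.** *The set $\Sigma$ is dense in $\{x\in\Omega:\varphi(x)=0\}$. Every $\psi\in E$ that vanishes on $\Sigma$ is a multiple of $\varphi$. Moreover, $\mathcal A=\{s\varphi: s\ge0\}$.*

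*Proof:* Let $x_0\in\Omega$ be a zero of $\varphi$. By (S2), there are points $x_1$ arbitrarily close to $x_0$ with $\varphi(x_1)\ne0$. The largest open ball around $x_1$ without zeros has a zero on its boundary. By Hopf's lemma, this zero lies in $\Sigma$. This proves the density.

Let $\psi\in E$ vanish on $\Sigma$, and hence at all zeros of $\varphi$ in $\Omega$. For this step we may assume that $O=\{x\in\Omega:\varphi(x)>0\}$ is nonempty. The function $\tilde\psi=\psi1_O$ is bounded and locally Lipschitz, with gradient $1_O\nabla\psi$. So it belongs to $H^1(\Omega)$.

Let $a$ be the bilinear form of $A+V$, where $V=d'(\bar y)+1/\lambda$. Then $a(\tilde\psi,\tilde\psi)=a(\psi,\tilde\psi)=0$. Following Picone, we take $\zeta=\tilde\psi^2/(\varphi_++\varepsilon)$ and subtract $a(\varphi,\zeta)=0$. Since $\tilde\psi^2-\varphi\zeta=\varepsilon\zeta$, we obtain

$$\int_O\Big|\nabla\psi-\frac{\psi\,\nabla\varphi}{\varphi+\varepsilon}\Big|^2dx+\varepsilon\int_\Gamma\zeta\,ds=-\int_OV\psi^2\frac{\varepsilon}{\varphi+\varepsilon}\,dx .$$

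The boundary term is nonnegative, and the right side tends to zero as $\varepsilon\downarrow0$. By Fatou's lemma, $\psi/\varphi$ is locally constant in $O$. Now (S2) shows that $\psi$ is a multiple of $\varphi$.

Finally, let $\psi\in\mathcal A$. Then $\psi\varphi\ge0$ by (12). Since $\varphi$ changes sign across $\Sigma$, the function $\psi$ vanishes there. Hence $\psi=s\varphi$ with $s\ge0$. □

In particular, $\varphi$ is uniquely determined by $\bar u$.

**Lemma 4.** *We have $\Lambda\ne\emptyset$ if and only if $\varphi$ does not change sign and $(g,\varphi)=0$.*

*Proof:* Let $p\in\Lambda$. Then $(g,\varphi)=0$ and $\bar y-\lambda p/\kappa=\bar v+\lambda^2\mu_p/\kappa$. Thus $\bar v$ is the pointwise projection of $\bar y-\lambda p/\kappa$ onto $[y_a,y_b]$, and so it is continuous. Since $\Omega$ is connected, (12) shows that $\varphi$ does not change sign.

Conversely, if $\varphi$ has one sign and $(g,\varphi)=0$, then $Lp_0=g$ is solvable by (S3). For large $s$, the function $\mu_{p_0}+s\varphi$ has the sign of $\varphi$. Hence $p_0-\lambda s\varphi\in\Lambda$. □

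**Definition 2.** *Let $W$ be the space of all $(z,\eta)\in L^2(\Omega)\times\big(L^1(\sigma)\cap L^2(\sigma)\big)$ with $Lz=\eta\sigma$. On $W$, define*

$$Q(z,\eta)=\int_\Sigma\eta^2\,d\sigma+\lambda\int_\Omega d''(\bar y)\,\varphi\,z^2\,dx .$$

The function $\eta$ describes a displacement of the surface on which $\bar v$ jumps. Theorem 1 uses only the directions with $\eta=0$. For $\xi\in C(\bar\Omega)$, put

$$H(\xi)=\beta\,\big(1_{\{\varphi+\xi>0\}}-1_{\{\varphi>0\}}\big).$$

By (12), $\bar v+H(\xi)$ takes only the values $y_a$ and $y_b$.

The following condition is not needed for the main theorem, only for its converse:

(N) $\quad\displaystyle\limsup_{s\downarrow0}\frac1{2s}\int_{\{|\varphi|<s\}}\beta\,dx\le\sigma(\Sigma)<\infty .$

**Lemma 5.** *Let $t_k\downarrow0$, and let $\eta_k\to\eta$ and $\tilde\eta_k\to\tilde\eta$ in $C(\bar\Omega)$. Assume that all these functions are supported in one compact subset of $\Omega_0$, or that (N) holds. Then, for all $f\in C(\bar\Omega)$,*

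$$\begin{aligned}
t_k^{-1}\int_\Omega f\,H(t_k\eta_k)\,dx&\to\int f\eta\,d\sigma,\\
t_k^{-2}\int_\Omega f\varphi\,H(t_k\eta_k)\,dx&\to-\frac12\int f\eta^2\,d\sigma,\\
t_k^{-1}\int_\Omega f\,|H(t_k\eta_k)-H(t_k\tilde\eta_k)|\,dx&\to\int f\,|\eta-\tilde\eta|\,d\sigma.
\end{aligned}$$

*Proof:* The integrands on the left vanish outside $\{|\varphi|<Mt_k\}$ for a fixed $M$.

First let $f\in C_c(\Omega_0)$. By a partition of unity, we may work in $C^1$-coordinates $(x',s)$ with $s=\varphi(x)$. There $\beta\,dx=\omega(x',s)\,dx'ds$ with a continuous density $\omega$, and $d\sigma=\omega(x',0)\,dx'$. After the substitution $s=t_k\varsigma$, the function $H(t_k\eta_k)/\beta$ converges a.e. to

$$1_{\{\varsigma>-\eta(x',0)\}}-1_{\{\varsigma>0\}}.$$

Dominated convergence and integration over $\varsigma$ give the three limits. The same computation shows

$$\frac1{2s}\int_{\{|\varphi|<s\}}f\beta\,dx\to\int f\,d\sigma\qquad\text{as }s\downarrow0. \tag{14}$$

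For general $f$, write $f=\zeta f+(1-\zeta)f$ with $\zeta\in C_c(\Omega_0)$ and $0\le\zeta\le1$. If the supports lie in one compact set, take $\zeta=1$ on it. Under (N), it follows from (14) that the contribution of $(1-\zeta)f$ is asymptotically bounded by $c\int(1-\zeta)\,d\sigma$. This can be made arbitrarily small. □

*Remark 1.* If $\varphi$ does not change sign, (N) holds by (S3). It also holds if $\Gamma$ and $\varphi$ are of class $C^1$ near the zero set of $\varphi$ in $\bar\Omega$, and $\nabla\varphi\ne0$ on this set. Indeed, the boundary condition makes the zero set transversal to $\Gamma$, so the proof of (14) extends to $f=1$.

We can now prove the main result.

**Theorem 2.** *Assume (B), let $\lambda\ne0$ be arbitrary, and let $\bar u$ be a local solution of (P). Then (7) has a solution with $p\in H^1(\Omega)\cap C(\bar\Omega)$ and $\mu_a,\mu_b\in L^\infty(\Omega)$, unless $\bar u$ is abnormal and $Q\ge0$ on $W$.*

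*Proof:* By Theorem 1, we may assume that $\bar u$ is abnormal and that $Q(z_0,\eta_0)<0$ for some $(z_0,\eta_0)\in W$. If $\varphi$ does not change sign, then $\Sigma=\emptyset$ and $z_0\in E$. By Lemma 3, $z_0$ satisfies (10), and Theorem 1 applies again.

So let $\varphi$ change sign. Then $\Sigma\ne\emptyset$ by Lemma 3. We show that $\bar u$ cannot be a local solution.

*(i) Preparation.* Let $\psi_1,\dots,\psi_n$ be a basis of $E\cap\varphi^\perp$, where $n=0$ is allowed. By Lemma 3, their restrictions to $\Sigma$ are linearly independent. Hence there are $\eta_1,\dots,\eta_n\in C_c^1(\Omega_0)$ with $\int\psi_i\eta_j\,d\sigma=\delta_{ij}$.

By Lemma 1(a), $z_0=S(\eta_0\sigma)+e_0$ with $e_0\in E$. Approximate $\eta_0$ in $L^1(\sigma)\cap L^2(\sigma)$ by functions $\eta\in C_c^1(\Omega_0)$, and subtract $\sum_i\eta_i\int\psi_i\eta\,d\sigma$ from each of them. These corrections tend to zero. The corrected measures $\eta\sigma$ annihilate $E$, since $\varphi=0$ on $\Sigma$. Thus the pairs $(S(\eta\sigma)+e_0,\eta)$ lie in $W$ and approximate $(z_0,\eta_0)$. We may therefore assume $\eta_0\in C_c^1(\Omega_0)$.

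Changing the sign of $(z_0,\eta_0)$ if necessary, we may also assume

$$\ell:=\frac1\lambda(g,z_0)+\frac\kappa{\lambda^2}\int\Big(\frac{y_a+y_b}2-\bar y\Big)\eta_0\,d\sigma\le0 .$$

Finally, choose $\rho\in C_c^1(\Omega_0)$ with $\rho\ge0$ and $\int\rho^2\,d\sigma=-Q(z_0,\eta_0)>0$.

*(ii) A family of variations.* For $(\alpha,\tau)$ in a closed ball around $(0,1)\in\mathbb R^n\times\mathbb R$, put

$$\eta^\alpha=\eta_0+\sum_{i=1}^n\alpha_i\eta_i,\qquad z^\alpha=S(\eta^\alpha\sigma)+e_0 .$$

For small $t>0$, define

$$h_\pm=H\big(t(\eta^\alpha\pm\tau\rho)\big),\qquad h=\tfrac12(h_++h_-),\qquad z=Z(h+te_0).$$

This splits the jump of $\bar v$ into two jumps of half the height. By convexity, $\bar v+h\in V_{ad}$.

Lemma 5 gives $\|h\|_1=O(t)$. Hence $\|h\|=O(t^{1/2})$, so $z$ is well defined and $\|z\|_\infty\to0$. As $t\downarrow0$, Lemmas 5 and 1 yield

$$\frac ht\rightharpoonup^*\eta^\alpha\sigma,\qquad\frac zt\to z^\alpha\ \text{ in }L^2(\Omega),\qquad\frac{(h,\varphi)}{t^2}\to-\frac12\int\big((\eta^\alpha)^2+\tau^2\rho^2\big)\,d\sigma. \tag{15}$$

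These limits remain valid along convergent sequences of parameters.

*(iii) Feasibility.* Equation (6) is equivalent to $F_t(\alpha,\tau)=0$, where

$$F_t(\alpha,\tau)=\Big(\big(t^{-1}(h-\lambda r(z),\psi_i)\big)_{i=1}^n,\ -2t^{-2}(h-\lambda r(z),\varphi)\Big).$$

For small $t$, the gradient of $\varphi+t(\eta^\alpha\pm\tau\rho)$ does not vanish on the supports of $\eta_0,\dots,\eta_n,\rho$. So the zero set of this function has measure zero, and $F_t$ is continuous. By (15) and (4), $F_t$ converges uniformly to the polynomial map

$$F_0(\alpha,\tau)=\Big(\alpha,\ \int\big((\eta^\alpha)^2+\tau^2\rho^2\big)\,d\sigma+\lambda\int_\Omega d''(\bar y)\,\varphi\,(z^\alpha)^2\,dx\Big).$$

By the choice of $\rho$, we have $F_0(0,1)=0$. The Jacobian $M$ at this point is triangular with determinant $2\int\rho^2\,d\sigma>0$. Each sufficiently small closed ball around $(0,1)$ is therefore mapped into itself by $\mathrm{id}-M^{-1}F_t$, once $t$ is small. Brouwer's theorem gives zeros $(\alpha_t,\tau_t)\to(0,1)$ of $F_t$. By Lemma 1(b), they define feasible controls $u_t$ with $\|u_t-\bar u\|=O(t^{1/2})$.

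*(iv) Descent.* Since $\|z\|=O(t)$ and $\bar u=(\bar v-\bar y)/\lambda$, formula (8) gives

$$\Delta J=\frac1\lambda(g,z)+\frac\kappa{\lambda^2}\int_\Omega\Big(\bar v+\frac h2-\bar y\Big)h\,dx+O(t^{3/2}).$$

Both $\bar v$ and $\bar v+h_\pm$ take only the values $y_a$ and $y_b$. Hence $(\bar v+h_\pm/2)h_\pm=\frac12(y_a+y_b)h_\pm$ and $(h_+-h_-)^2=\beta|h_+-h_-|$. Using $h^2=\frac12(h_+^2+h_-^2)-\frac14(h_+-h_-)^2$, we find

$$\Big(\bar v+\frac h2\Big)h=\frac{y_a+y_b}2\,h-\frac\beta8\,|h_+-h_-| .$$

By (15) and the third limit in Lemma 5,

$$\lim_{t\downarrow0}\frac{\Delta J}t=\ell-\frac\kappa{4\lambda^2}\int\beta\rho\,d\sigma<0 .$$

This contradicts the local optimality of $\bar u$. □

To show that the exception in Theorem 2 is necessary, we study feasible sequences that approach $\bar u$.

**Lemma 6.** *Assume (N). Let $u_k\ne\bar u$ be feasible with $u_k\to\bar u$, and put $t_k=\|z_k\|$. Then there is $(z,\eta)\in W$ with $\|z\|=1$ such that, along a subsequence, $z_k/t_k\to z$ in $L^2(\Omega)$ and*

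$$\frac12\int\eta^2\,d\sigma\ \le\ \gamma:=\lim_{k\to\infty}t_k^{-2}\int_\Omega|\varphi|\,|h_k|\,dx=-\frac\lambda2\int_\Omega d''(\bar y)\,\varphi\,z^2\,dx. \tag{16}$$

*In particular, $Q(z,\eta)\le0$.*

*Proof:* We have $t_k>0$ and $\|z_k\|_\infty\to0$. By (13), $\int|\varphi||h_k|\,dx=O(t_k^2)$. Together with (N), this gives

$$\|h_k\|_1\le\int_{\{|\varphi|<t_k\}}\beta\,dx+t_k^{-1}\int_\Omega|\varphi|\,|h_k|\,dx=O(t_k).$$

Along a subsequence, $h_k/t_k\rightharpoonup^*m$, and $Pz_k/t_k$ converges. From $z_k=S(h_k-\lambda r(z_k))+Pz_k$ and Lemma 1(a), we get $z_k/t_k\to z$ in $L^2(\Omega)$. Thus $\|z\|=1$ and $Lz=m$. The equality in (16) follows from (13) and (4).

Let $\psi\in C(\bar\Omega)$. The function $\bar v+H(t_k\psi)$ maximizes $(\varphi+t_k\psi)v$ pointwise over $v\in[y_a,y_b]$. Therefore

$$(\varphi+t_k\psi,h_k)\le(\varphi+t_k\psi,H(t_k\psi)).$$

Dividing by $t_k^2$ and using Lemma 5, we obtain $\int\psi\,dm-\gamma\le\frac12\int\psi^2\,d\sigma$. Applied to all multiples of $\psi$, this gives

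$$\Big(\int\psi\,dm\Big)^2\le2\gamma\int\psi^2\,d\sigma .$$

By the Riesz theorem, $m=\eta\sigma$ with $\int\eta^2\,d\sigma\le2\gamma$. Since $\sigma$ is finite, $\eta\in L^1(\sigma)$. □

**Theorem 3.** *Assume (B). Let $\bar u$ be an abnormal feasible control such that (N) holds and $Q>0$ on $W\setminus\{0\}$. Then $\bar u$ is isolated in the feasible set, and so it is a local solution for every $y_d$. If $\varphi$ changes sign, multipliers exist for no $y_d$. Otherwise, they exist exactly for $y_d$ in one affine hyperplane of $L^2(\Omega)$.*

*Proof:* Lemma 6 shows that $\bar u$ is isolated. The remaining claims follow from Lemma 4. □

## 5 Second-order conditions

We return to general bounds and an arbitrary feasible $\bar u$.

**Definition 3.** *The critical cone is $C=\{z\in D: Lz\in\mathcal T,\ J'z=0\}$.*

For $p\in\Lambda$ and $Lz\in\mathcal T$, the condition $J'z=0$ means $\mu_pLz=0$ a.e. Hence the pairs $(z,w_z)$ with $z\in C$ lie in each of the cones $C_\tau$, $\tau>0$, used in [9]. The coercivity condition of [9] therefore implies

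(SOC) $\quad\Lambda\ne\emptyset$, and for each $z\in C\setminus\{0\}$ there is $p\in\Lambda$ with $B_p(z)>0$.

The sufficiency of (SOC) follows by the usual contradiction argument, see Casas and Tröltzsch [6] and, for singular linearizations, [13, Theorem 6.4]. As in the theory of strong minima of Bayen, Bonnans and Silva [4], the neighborhood is defined by the state alone. The new point of this section is the necessity at abnormal points.

**Theorem 4.** *If (SOC) holds, there are $\delta,\varepsilon>0$ such that*

$$J(G(u),u)\ge J(\bar y,\bar u)+\frac\delta2\|u-\bar u\|^2\quad\text{for all feasible }u\text{ with }\|G(u)-\bar y\|\le\varepsilon. \tag{17}$$

*Proof:* Otherwise, there are feasible $u_k$ with $\|z_k\|\to0$ and $\Delta J<t_k^2/k$, where $t_k=\|u_k-\bar u\|>0$. By (2), the $u_k$ are bounded in $L^2(\Omega)$. Thus (S1) gives $\|z_k\|_\infty\to0$ and $\|z_k\|_D\le ct_k$.

Along a subsequence, $z_k/t_k\to z$ weakly in $D$ and uniformly. By (3), $h_k/t_k\rightharpoonup Lz$ and $(u_k-\bar u)/t_k\rightharpoonup w_z$. Hence $Lz\in\mathcal T$ and $\|w_z\|\le1$. For every $p\in\Lambda$, we have $(\mu_p,h_k)\le0$, so (9) and (4) give

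$$2\limsup_{k\to\infty}t_k^{-2}|(\mu_p,h_k)|+\kappa+\|z\|^2-\int_\Omega p\,d''(\bar y)z^2\,dx\le0 .$$

This shows $z\ne0$ and $B_p(z)\le0$. From $z\ne0$ and $\|z_k\|\to0$ we get $t_k\to0$. The same inequality then gives $(\mu_p,Lz)=0$. So $z\in C\setminus\{0\}$, contrary to (SOC). □

**Theorem 5.** *Assume one of the following:*

*(a) $\bar u$ is normal;*

*(b) condition (B) holds, $\Lambda\ne\emptyset$, and $\bar u$ is not isolated in the feasible set.*

*If $\bar u$ is a local solution, then for each $z\in C$ there is $p\in\Lambda$ with $B_p(z)\ge0$. Moreover, the following are equivalent: (SOC); $(\mathrm G_\delta)$ for some $\delta>0$; (17) for some $\delta,\varepsilon>0$.*

*Proof:* Assume $(\mathrm G_\delta)$ with $\delta\ge0$, and let $z\in C$. We show that $B_p(z)\ge\delta\|w_z\|^2$ for some $p\in\Lambda$. All claims then follow from Theorem 4, since $w_z\ne0$ for $z\ne0$ and (17) implies $(\mathrm G_\delta)$.

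*(i) Normal points.* By Theorem 1, $\Lambda\ne\emptyset$. This set is closed and lies in a translate of $E$. If it were unbounded, the functions $\mu_p/\|\mu_p\|$ would accumulate at a nonzero element of $\mathcal A$. So $\Lambda$ is compact.

We use a polyhedricity argument, cf. [14]. Put $h=Lz$ and $\Omega_j=\{y_a\le\bar v+h/j\le y_b\}$ for $j\ge1$. These sets increase to $\Omega$, up to a null set. The subspaces $\{P(\theta h1_{\Omega_j}):\theta\in L^\infty(\Omega)\}$ of $E$ increase as well, so they are constant from some index $j_0$ on. Since $P(h1_{\Omega_j})\to Ph=0$, there are $\theta_j\to0$ in $L^\infty(\Omega)$ such that

$$h_j:=h1_{\Omega_j}-\theta_jh1_{\Omega_{j_0}}\quad\text{satisfies}\quad Ph_j=0 .$$

For large $j$, we have $h_j\in\mathcal R$. Also $\mu_ph_j=0$ for $p\in\Lambda$, and $h_j\to h$ in $L^2(\Omega)$. Thus $z_j=Sh_j+Pz$ satisfies $Lz_j=h_j$, $J'z_j=0$ and $z_j\to z$ in $D$. Lemma 2 gives $p_j\in\Lambda$ with $B_{p_j}(z_j)\ge\delta\|w_{z_j}\|^2$. Any accumulation point of the $p_j$ has the required property.

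*(ii) Abnormal points.* Now (b) holds. By Lemma 4 and (S3), $|\varphi|>0$ on $\bar\Omega$ and $E=\mathbb R\varphi$. From $\varphi Lz\le0$ and $(\varphi,Lz)=0$, we get $Lz=0$. So it suffices to treat $z=\varphi$. Note that $g\perp E$ and $J'\varphi=0$, because $\Lambda\ne\emptyset$.

If $Q(\varphi,0)<0$, Lemma 2 gives the claim.

Let $Q(\varphi,0)\ge0$. Since $\bar u$ is not isolated and (N) holds, Lemma 6 provides feasible $u_k\to\bar u$ with $z_k/t_k\to\pm\varphi$ and $0\le\gamma=-\frac12Q(\varphi,0)$. Hence $\gamma=0$ and $\|h_k\|_1=o(t_k^2)$. Because $|h_k|\le\beta$, we also have $\|h_k\|=o(t_k)$. It follows that $(u_k-\bar u)/t_k\to\pm w_\varphi$ in $L^2(\Omega)$.

For any $p\in\Lambda$, the function $\mu_p$ is bounded, so $(\mu_p,h_k)=o(t_k^2)$. Dividing (9) by $t_k^2$ and using $(\mathrm G_\delta)$, we arrive at $B_p(\varphi)\ge\delta\|w_\varphi\|^2$. □

## 6 Examples

In both examples, (B) holds, the inactive set has measure zero, and both (R) and Robinson's condition fail.

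**Example 1.** Let $\omega$ be the first eigenvalue of $A$, with normalized eigenfunction $\varphi>0$. Assume $d(0)=0$ and $d'(0)=1$, and take

$$\lambda=-1/(\omega+1),\qquad y_a=-1,\qquad y_b=0,\qquad\bar u=0 .$$

Then $\bar u$ is abnormal, $W=\mathbb R\varphi\times\{0\}$, and $Q(\varphi,0)=\lambda d''(0)\int\varphi^3dx$. By Lemma 4, multipliers exist if and only if $(y_d,\varphi)=0$.

(a) For $d(y)=e^y-1$, we have $Q(\varphi,0)<0$. Theorem 1 gives multipliers whenever $\bar u$ is a local solution, as it is for $y_d=0$. So the hypothesis of Theorem 1 is strictly weaker than Robinson's condition.

(b) For $d(y)=1-e^{-y}$, we have $Q(\varphi,0)>0$. By Theorem 3, $\bar u$ is isolated.

(c) For $d(y)=y$, we have $Q=0$, and all states $t\varphi$, $t\in\mathbb R$, are feasible. Local optimality implies $(y_d,\varphi)=0$. Hence multipliers exist whenever $\bar u$ is a local solution.

(d) For $d(y)=y+y^3$, again $Q=0$. The states $t\varphi$ are feasible for small $t>0$, so $\bar u$ is not isolated. For feasible controls near $\bar u$, (13) and $|h|\le1$ give

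$$\int_\Omega\varphi z^3\,dx\ge0,\qquad\|h\|\le c\|z\|_\infty^{3/2}.$$

Since $z-Pz=S(h-\lambda z^3)$, we get $\|z-Pz\|_\infty\le c\|z\|_\infty^{3/2}$. As $\min\varphi>0$, the function $z$ has one sign, and so $z\ge0$. For $y_d=-1$, the control $\bar u$ is therefore a non-isolated local solution without multipliers.

Cases (c) and (d) have the same $L$ and the same $Q$. Thus these second-order data cannot settle the semidefinite case.

**Example 2.** Let $\Omega=(-2,2)\times(-1,1)$ and $d(y)=y+\varepsilon\operatorname{sgn}(y)(|y|-1)_+^4$ with small $\varepsilon>0$. We choose three functions:

- $f$ is the first Robin eigenfunction on $(-1,1)$, scaled so that $0<f\le1$;
- $\chi\in C_c^\infty(-1,1)$ satisfies $0\le\chi\le1$ and equals $1$ near $0$;
- $b\in C_c^\infty((1,2)\times(-1,1))$ is nonnegative with $\max b=2$.

Define

$$\bar y=x_1|x_1|\,\chi(x_1)f(x_2)+b(-x_1,x_2)\pm b(x_1,x_2)\in D,\qquad\bar u=A\bar y+d(\bar y).$$

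The potential $d'(\bar y)$ is even in $x_1$ and is the same for both signs. Let $\omega$ be the second eigenvalue of $A+d'(\bar y)$, and put $\lambda=-1/\omega$.

For $\varepsilon=0$, this eigenvalue is simple, with eigenfunction $\sin(kx_1)f(x_2)$ and $0<k<\pi/2$. For small $\varepsilon$, it remains simple, and its eigenfunction $\varphi$ is odd in $x_1$. After normalization, $\varphi$ is close to the unperturbed eigenfunction in $C(\bar\Omega)$, and in $C^1$ near $\{x_1=0\}$. So $\varphi$ has the sign of $x_1$, and (N) holds by Remark 1.

The function $v_0=\bar v-2|\lambda|f(x_2)\operatorname{sgn}x_1$ is continuous. With $y_a=v_0-2|\lambda|f$ and $y_b=v_0+2|\lambda|f$, the control $\bar u$ is feasible and abnormal.

(a) Take the minus sign. Then $\lambda d''(\bar y)\varphi$ is nonnegative and not identically zero. Since $E=\mathbb R\varphi$, the form $Q$ is positive definite. By Theorem 3, $\bar u$ is a local solution without multipliers for every $y_d$.

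(b) Take the plus sign. Then $d''(\bar y)\ge0$ is even in $x_1$, so $Q(\varphi,0)=0$, and Theorem 1 gives no information. Integration by parts shows that $(|\varphi|,\eta)\in W$ for $\eta=-2\lambda|\nabla\varphi|^2/\beta$. For small $s>0$,

$$Q(\varphi+s|\varphi|,s\eta)=2s\lambda\int_\Omega d''(\bar y)|\varphi|^3\,dx+O(s^2)<0 .$$

By Theorem 2 and Lemma 4, $\bar u$ is not a local solution for any $y_d$ or $\kappa$. Every negative direction of $Q$ moves the switching surface, so under (B), Theorem 2 is strictly stronger than Theorem 1.
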